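# Nonconvex Quadratic Programming by augmented Lagrangians and αBB: the worst-case growth of the number of boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Martínez and Prudente gave a finitely terminating augmented Lagrangian method for global optimization whose subproblems are solved by αBB. They proposed combining it with Dostál's convex techniques to solve large nonconvex quadratic programs. We determine how far such a combination can go if it splits boxes and discards them by means of lower bounds.

Consider quadratic programs in $[-1,1]^n$ whose Hessian has at most $r$ eigenvalues below $1$ and none below $-\eta$, where $0<\eta\le1$. Let the tolerance be $\theta\eta n$, with $\theta$ fixed and small enough. We prove that the worst-case number of boxes per subproblem grows as $2^{\Theta(r+\eta n)}$. The upper bound is attained by αBB with a sparse vector $\alpha$, for all penalty parameters and multipliers. The lower bound holds for every rule that splits boxes along coordinates, even if αBB is replaced by a moment relaxation of any fixed order. The constants and the admissible $\theta$ depend on that order.

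For αBB itself, exponential growth already occurs on an explicit problem with a unique KKT point and Hessian spectrum $\{-\eta,1\}$. If $r=1$ and the splitting hyperplanes may involve $s$ variables, the worst case grows as $2^{\Theta(1+\eta n/s)}$.

**Key words:** deterministic global optimization, augmented Lagrangians, nonconvex quadratic programming, αBB, Branch-and-Bound, lower bounds.

## 1 Introduction

A deterministic global optimization method must find a good point and must also prove that no point is much better. In spatial Branch-and-Bound, the proof is a subdivision of the domain, with a lower bound on each piece. The size of the smallest such subdivision limits every implementation.

Birgin, Martínez and Prudente [7], continuing [6], showed that an augmented Lagrangian method stops in finite time with a certificate of approximate optimality or of infeasibility. Their subproblem solver is αBB [1], which splits boxes and minimizes convex underestimators. The number of boxes is not estimated in [7]. That paper closes by asking for a combination of its global techniques with the convex techniques of Dostál [10], aimed at large nonconvex quadratic programs.

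The appeal of this proposal is scalability. Under suitable normalizations, Dostál's algorithms reach a fixed relative precision in a number of iterations that is independent of the dimension, provided that the spectra of the Hessians stay in a fixed positive interval. We study what happens when a few eigenvalues leave that interval.

We scale the bounds to $[-1,1]^n$ and assume that at most $r$ eigenvalues are smaller than $1$ and none is smaller than $-\eta$, where $0<\eta\le 1$. Without any splitting, αBB with $\alpha_i=\eta/2$ has error at most $\eta n/2$. Accordingly, we write the tolerance as $\varepsilon=\theta\eta n$, with $0<\theta\le1$. We prove three results.

1. There is a set of $O(r+\eta n)$ variables, computed once from the Hessian, outside of which one may take $\alpha_i=0$ and never split. Every augmented Lagrangian subproblem is then solved with $2^{O(r+\eta n)}\theta^{-r/2}$ boxes (Theorem 2.1).

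2. If $\eta\le1/2$ and $\eta n\ge45$, there is an explicit bound-constrained problem with $r=1$ on which the projected gradient method reaches the global minimizer at a linear rate independent of $n$. Yet a proof of optimality by α-underestimators, with $\theta\le1/20$, needs $2^{\lfloor\eta n/45\rfloor}$ boxes, even with the best $\alpha$ on each box (Theorem 3.1).

3. For each degree $D$ there is $c_D>0$ such that, if $\theta\le c_D$, some problem of the class needs $2^{\lfloor c_D(r+\eta n)\rfloor}$ boxes, even when arbitrary sum-of-squares certificates of degree $D$ are allowed (Theorem 4.1).

Thus, at a small fixed $\theta$, the worst-case number of boxes is polynomial in $n$ exactly when $r+\eta n=O(\log n)$. A single negative eigenvalue of fixed size, however small, destroys scalability. The first and third results are proved more generally for splitting hyperplanes that involve $s$ variables, and their exponents also match in order when $r=1$.

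Quadratic Programming with one negative eigenvalue is NP-hard [16, 18], but this does not explain our lower bounds. At a fixed $\theta$, such problems are easy if one subdivides along the negative eigenvector, as in the approximation algorithm of Vavasis [19]. For $r=1$, this takes $O(\theta^{-1/2})$ convex problems. Our results measure, without complexity assumptions, the cost of splitting the original variables instead.

Exponential dependence on the dimension also appears in the analysis of the cluster effect [11, 20]. That analysis estimates the number of boxes near a minimizer for a given bounding scheme, and our upper bound uses a volume count of the same kind. Lower bounds valid for all branching rules are classical in Integer Programming [13]. See [9] for general disjunctions and [4] for sparse ones.

The closest precedent that we know for our choice of variables is the spectral branching of Nohra, Raghunathan and Sahinidis [17], who select a variable from the eigenvector of the least eigenvalue. We select all the variables at once, using spectral sparsification [3, 5, 8]. We are not aware of earlier matching bounds for this class of problems.

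Section 2 contains the algorithm and the upper bound. Section 3 gives the explicit example, and Section 4 deals with stronger relaxations. Section 5 states conclusions and open questions.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $v_+$ for the componentwise positive part of $v$. The relation $M\succeq M'$ means that $M-M'$ is positive semidefinite. The rows of $V$ indexed by $S$ form the matrix $V_S$. A vector or an affine function is *$s$-sparse* if it involves at most $s$ coordinates.

## 2 Algorithm

We deal with the problem

$$\text{Minimize } f(x)=\tfrac12x^TAx+b^Tx\quad\text{subject to}\quad h(x)=0,\ \ g(x)\le0,\ \ x\in\Omega, \tag{1}$$

where $A$ is symmetric, $h$ and $g$ are affine, and $\Omega\subseteq[-1,1]^n$ is a nonempty polytope. The problem may be infeasible. Additive constants in $f$ play no role.

**Assumption A1.** At most $r$ eigenvalues of $A$ are smaller than $1$, and none is smaller than $-\eta$. Here $1\le r\le n$ and $0<\eta\le1$.

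An outer iteration of [7, Algorithm 2.2], with $P_k=\mathbb R^n$, asks for an $\varepsilon$-global minimizer on $\Omega$ of

$$L(x)=f(x)+\frac\rho2\left[\Big\|h(x)+\frac\lambda\rho\Big\|^2+\Big\|\Big(g(x)+\frac\mu\rho\Big)_+\Big\|^2\right]. \tag{2}$$

We will only use that $L-f$ is convex.

Let the columns of $V\in\mathbb R^{n\times r}$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $A$. By Assumption A1,

$$A\succeq G:=I-(1+\eta)VV^T. \tag{3}$$

We need the dual set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [8], which extends [5]. We use it with the canonical basis as the second set, as in [3]. In that case it reads as follows.

*Let $v_1,\dots,v_n\in\mathbb R^r$ satisfy $\sum_iv_iv_i^T=I$, and let $k$ be an integer with $r<k\le n$. With polynomially many operations, one can compute weights $\omega_i\ge0$, at most $k$ of them nonzero, such that*

$$\sum_i\omega_iv_iv_i^T\succeq\big(1-\sqrt{r/k}\big)^2I\qquad\text{and}\qquad\max_i\omega_i\le\big(1+\sqrt{n/k}\big)^2. \tag{4}$$

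The first lemma provides the directions that will be split. The integer $s\ge1$ bounds the number of variables in each direction, so that $s=1$ corresponds to boxes. Throughout this section,

$$k=\min\big\{n,\ \lceil\max\{4r,\,64\eta n\}\rceil\big\}.$$

**Lemma 2.1.** *Under Assumption A1, one can compute a number $d\in(0,2]$ and a matrix $Z\in\mathbb R^{q\times n}$ with orthonormal $s$-sparse rows such that*

$$dk\le64\eta n,\qquad r\le q\le5r+64\eta n\min\{1,r/s\}, \tag{5}$$

$$G+dZ^TZ\succeq\frac\eta3I. \tag{6}$$

*Moreover, $Z$ has at most $k$ nonzero columns and $ZV$ has rank $r$.*

*Proof.* We first find $d$ and a set $S$ of at most $k$ indices such that

$$\frac d{1+d}V_S^TV_S\succeq\frac{2\eta}{1+2\eta}I. \tag{7}$$

If $k=n$, take $S=\{1,\dots,n\}$ and $d=2\eta$.

If $k<n$, then $k\ge4r$ and $k\ge64\eta n$. Apply (4) to the rows of $V$ and let $S$ be the support of the weights. Then

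$$V_S^TV_S\succeq\frac{(1-\sqrt{r/k})^2}{(1+\sqrt{n/k})^2}I\succeq\frac k{16n}I.$$

The choice $d=64\eta n/k\le1$ gives (7), because $d/(1+d)\ge d/2$. In both cases $dk\le64\eta n$.

Divide $S$ into at most $\lceil k/s\rceil$ groups of at most $s$ indices. For each group $J$, take an orthonormal basis of the column space of $V_J$ and extend its vectors by zeros. Let all these vectors be the rows of $Z$. Then $P=Z^TZ$ is an orthogonal projector and $V^TPV=V_S^TV_S$. By (7), $ZV$ has rank $r$, so $q\ge r$. Also,

$$q\le\min\{r,s\}(k/s+1)\le r+k\min\{1,r/s\}.$$

Since $k\le4r+64\eta n$, this proves (5).

Finally, (7) gives

$$V^T(I+dP)^{-1}V=I-\frac d{1+d}V^TPV\preceq\frac1{1+2\eta}I.$$

Hence $\|(I+dP)^{-1/2}V\|^2\le1/(1+2\eta)$, which implies $(1+2\eta)VV^T\preceq I+dP$. Therefore

$$G+dP\succeq\Big(1-\frac{1+\eta}{1+2\eta}\Big)(I+dP)\succeq\frac\eta3I.\qquad\square$$

For a cube $C=\prod_{j=1}^q[l_j,u_j]$ with side $w$, define $X(C)=\{x\in\Omega\mid Zx\in C\}$ and

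$$U_C(x)=L(x)-\frac d2\sum_{j=1}^q\big((Zx)_j-l_j\big)\big(u_j-(Zx)_j\big).$$

By (3) and (6), $U_C$ is strongly convex. In addition,

$$0\le L(x)-U_C(x)\le dqw^2/8\quad\text{for all }x\in X(C). \tag{8}$$

If $X(C)\neq\emptyset$, let $x_C$ minimize $U_C$ on $X(C)$ and put $\mathrm{lb}(C)=U_C(x_C)$.

**Algorithm 2.1**

Let $\varepsilon>0$ be given and put $\sigma=\sqrt{\min\{s,k\}}$. Start with a list that contains only the cube $[-\sigma,\sigma]^q$, whose region is $\Omega$.

**Step 1.** *Selection.* Take a cube $C$ of the list with the smallest value of $\mathrm{lb}(C)$. Let $\hat x$ have the smallest value of $L$ among all the points $x_{C'}$ computed so far.

**Step 2.** *Stopping test.* If $L(\hat x)-\mathrm{lb}(C)\le\varepsilon$, return $\hat x$.

**Step 3.** *Splitting.* Remove $C$ from the list and divide it into $2^q$ equal cubes. For each of these cubes $C'$ with $X(C')\ne\emptyset$, compute $x_{C'}$ and add $C'$ to the list. Go to Step 1.

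For $s=1$ this is αBB with best-bound selection, as in [7, Section 4]. It uses $\alpha_i=d/2$ for $q$ variables and $\alpha_i=0$ for the others.

The next theorem bounds its work. Although $q$ directions are split, the exponent of the tolerance depends only on $r$.

**Theorem 2.1.** *Let Assumption A1 hold and let $\varepsilon=\theta\eta n$, with $0<\theta\le1$. For all $\rho>0$, $\lambda$ and $\mu\ge0$, Algorithm 2.1 returns an $\varepsilon$-global minimizer of $L$ on $\Omega$ after generating at most*

$$2^{11q}\,\theta^{-r/2}$$

*cubes, where $q\le5r+64\eta n\min\{1,r/s\}$.*

*Proof.* Let $L^*=\min_\Omega L$. The regions of the cubes in the list cover $\Omega$, so the selected cube satisfies $\mathrm{lb}(C)\le L^*$. This justifies the stopping test.

Suppose that a cube $C$ with side $w$ is split. Then $L(x_C)-\mathrm{lb}(C)>\varepsilon$. By (8),

$$dqw^2>8\varepsilon\qquad\text{and}\qquad L(x_C)\le L^*+dqw^2/8. \tag{9}$$

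Let $C$ and $C'$ be split cubes with the same side $w$, and put $y=x_C-x_{C'}$. Since $L-f$ and $\Omega$ are convex,

$$\frac18y^TAy\le\frac{L(x_C)+L(x_{C'})}2-L\Big(\frac{x_C+x_{C'}}2\Big)\le\frac{dqw^2}8.$$

By (3) and $d\le2$, we obtain $y^TGy\le2qw^2$.

Let $E\subseteq\mathbb R^q$ be the range of $ZV$. Write $Zy=z+z'$, with $z\in E$ and $z'\perp E$. Put $y'=Z^Tz'$ and $y''=y-y'$. Then $V^Ty'=0$, so $Gy'=y'$. Moreover, $Zy''=z$ and $(y')^Ty''=(z')^Tz=0$. By (6),

$$y^TGy=\|z'\|^2+(y'')^TGy''\ge\|z'\|^2-d\|z\|^2.$$

Consequently,

$$\|Zy\|^2\le3\|z\|^2+2qw^2. \tag{10}$$

Since $Z$ has at most $k$ nonzero columns, the projections of the points $Zx_C$ onto $E$ lie in an $r$-dimensional ball of radius $\sqrt k$. Put $a(w)=\sqrt k/(\sqrt q\,w)$. By the usual volume argument, this ball is covered by at most $(1+4a(w))^r$ balls of radius $\sqrt q\,w/2$.

Consider the split cubes with side $w$ whose projected points belong to one of these small balls. By (10), their points $Zx_C$ are at mutual distances at most $\sqrt{5q}\,w$. So all these cubes lie in a ball of radius $(\sqrt5+1)\sqrt q\,w$. Their interiors are disjoint, and the unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. Their number is therefore at most

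$$\big[(\sqrt5+1)\sqrt{2\pi e}\big]^q\le14^q.$$

Thus at most $14^q(1+4a(w))^r$ cubes with side $w$ are split.

It remains to add over the sides $w_j=2\sigma2^{-j}$, $j\ge0$. The numbers $a(w_j)$ double at each level, and $a(w_0)\ge1/(2\sqrt q)\ge2^{-q}$. Hence $a(w_j)<1$ for at most $q$ levels. By (5) and (9), splitting occurs only if

$$a(w_j)^2<\frac{dk}{8\varepsilon}\le\frac8\theta.$$

So the total number of split cubes is at most

$$14^q\Big[q\,5^r+2\big(5\sqrt{8/\theta}\big)^r\Big]\le14^q\,15^r(q+2)\,\theta^{-r/2}.$$

Each of them generates $2^q$ cubes. Since $r\le q$ and $q+2\le3^q$, the algorithm generates at most $1+1260^q\theta^{-r/2}\le2^{11q}\theta^{-r/2}$ cubes. $\square$

**Remarks.** **(a)** The same $Z$ and $d$ serve for all outer iterations. **(b)** Suppose that $s=1$, $\Omega$ is a box, and only equalities are penalized, with Jacobian $B$. Then each lower bound comes from a bound-constrained quadratic program with spectrum in $[\eta/3,\ \|A\|+\rho\|B\|^2+2]$. These are problems of the kind treated in [10].

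## 3 A lower bound for α-underestimators

From now on, $\Omega=[-1,1]^n$ and there are no other constraints. Then $L=f$, so the choice of penalty parameters and multipliers cannot affect the lower bounds. We write $f^*=\min_\Omega f$.

An *$s$-tree* is a finite binary tree of regions with root $\Omega$. Each internal region $X$ is *cut* into $X\cap\{\ell\ge0\}$ and $X\cap\{\ell\le0\}$, where $\ell$ is an arbitrary $s$-sparse affine function. The nonempty regions of a $1$-tree are boxes.

A box $X=\prod_i[l_i,u_i]$ is *α-fathomed* if there is $\alpha\ge0$ such that

$$U(x)=f(x)-\sum_{i=1}^n\alpha_i(x_i-l_i)(u_i-x_i) \tag{11}$$

is convex on $X$ and satisfies $U\ge f^*-\varepsilon$ on $X$. Empty regions always count as fathomed. Note that $\alpha$ may depend on the box, and that the optimal value is given to the method for free.

A cut is *proper* if neither of its children is fathomed. We will count only proper cuts. Hence range reductions that remove fathomed parts of a box are also free.

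A *slice of order $K$* is a set $\{x\in\Omega\mid x_i=\bar x_i\text{ for }i\in J\}$, where $|J|\le K$ and $\bar x_i\in[-1,1]$. The following lemma is a continuous version of a standard counting argument (compare [4, 13]). It applies to any notion of fathoming.

**Lemma 3.1.** *Suppose that no fathomed region contains a slice of order $K$. Then every $s$-tree whose leaves are fathomed has at least $2^{\lfloor K/s\rfloor}-1$ proper cuts, and hence at least $2^{\lfloor K/s\rfloor}$ leaves.*

*Proof.* Let $0\le j\le\lfloor K/s\rfloor$. We show, by induction on the height of the subtree, that if a region contains a slice of order $K-sj$, then its subtree has at least $2^j-1$ proper cuts. This is trivial for $j=0$, so let $j\ge1$.

The region is not fathomed, so it is cut by some $\ell$. If $\ell\ge0$ on the whole slice, or $\ell\le0$ on the whole slice, then one child contains the slice and the induction hypothesis applies to it.

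Otherwise, take two points of the slice at which $\ell$ has opposite signs. Fixing the variables of $\ell$ at their values in either point, we see that each child contains a slice of order $K-s(j-1)$. So the cut is proper, and the subtree has at least $1+2(2^{j-1}-1)=2^j-1$ proper cuts.

The root is a slice with $J=\emptyset$, which gives the result. $\square$

We now define the example. Let $0<\eta\le1/2$ and $\eta n\ge45$. Put

$$\beta=1+\eta,\qquad\zeta=\eta n/\beta,\qquad m=\lceil\zeta\rceil.$$

Then $\zeta\ge2\eta n/3\ge30$ and $2m<n$. Let $a\in\mathbb R^n$ have $m$ entries equal to $5/4$, another $m$ entries equal to $-5/4$, and zeros elsewhere. The problem is

$$\text{Minimize } f(x)=\frac12\|x-a\|^2-\frac\beta{2n}(\mathbf 1^Tx)^2\quad\text{subject to}\quad x\in[-1,1]^n. \tag{12}$$

Its Hessian $A=I-(\beta/n)\mathbf 1\mathbf 1^T$ has the simple eigenvalue $-\eta$, and all its other eigenvalues equal $1$.

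The next theorem shows that the solution of (12) is easy to find and expensive to certify.

**Theorem 3.1.** *Let $0<\eta\le1/2$ and $\eta n\ge45$.*

1. *The projection $x^*$ of $a$ onto $\Omega$ is the only KKT point of (12). It satisfies strict complementarity, and the Hessian restricted to its free variables has least eigenvalue at least $\eta$. From every point of $\Omega$, the projected gradient method with unit step converges to $x^*$ R-linearly with factor $1-\eta/6$.*

2. *If $\varepsilon\le\eta n/20$, every $1$-tree whose leaves are α-fathomed has at least $2^{\lfloor\eta n/45\rfloor}-1$ proper cuts and at least $2^{\lfloor\eta n/45\rfloor}$ leaves.*

*Proof.* Let $x\in\Omega$ and $t=\mathbf 1^Tx/n$. The next projected gradient iterate $x^+$ is the projection of $a+\beta t\mathbf 1$ onto $\Omega$. Hence $\|x^+-x^*\|_\infty\le\beta|t|$.

Suppose that $t\ge0$. Then $x^+\ge x^*$, and $x_i^+-x_i^*$ is

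- zero if $a_i>0$;
- at most $\beta t$ if $a_i=0$;
- at most $(\beta t-1/4)_+\le5\beta t/6$ if $a_i<0$, because $\beta t\le3/2$.

Since $\mathbf 1^Tx^*=0$ and $\beta m\ge\eta n$, the mean $t^+$ of $x^+$ satisfies

$$0\le t^+\le\beta t\Big(1-\frac{7m}{6n}\Big)\le\Big(1-\frac\eta6\Big)t.$$

The case $t\le0$ is symmetric. This proves the convergence statement.

KKT points are the fixed points of the iteration, so $x^*$ is the only one and is the global minimizer. The multipliers of the active bounds equal $1/4$. The least eigenvalue on the free variables is $1-\beta(n-2m)/n\ge\eta$. The first part is proved.

For the second part, let a box $X\subseteq\Omega$ contain a slice with fixed values $\bar x_i$, $i\in J$, where $|J|\le\eta n/45\le\zeta/30$. Then $[l_i,u_i]=[-1,1]$ for $i\notin J$. Put $y_i=0$ for $i\in J$. For $i\notin J$, define

$$(\bar x_i,y_i)=\begin{cases}(0,\ 1)&\text{if }a_i=0,\\ \big(\tfrac45\operatorname{sign}a_i,\ \tfrac35\big)&\text{if }a_i\ne0.\end{cases}$$

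Then $\bar x\in X$, and $y_i^2\le(\bar x_i-l_i)(u_i-\bar x_i)$ for every $i$.

Let the function $U$ in (11) be convex on $X$. The points $\bar x\pm\tau y$ belong to $X$ for small $\tau$, so $y^TAy+2\sum_i\alpha_iy_i^2\ge0$. Therefore

$$U(\bar x)\le f(\bar x)-\sum_i\alpha_iy_i^2\le f(\bar x)+\tfrac12y^TAy. \tag{13}$$

This is a special case of Anstreicher's comparison between αBB and semidefinite relaxations [2].

From $(\beta/n)(\mathbf 1^Ty)^2\ge2\,\mathbf 1^Ty-n/\beta$ we get $y^TAy\le\|y-\mathbf 1\|^2-\zeta$. We also have $f(\bar x)\le\frac12\|\bar x-a\|^2$ and $f^*=\frac12\|x^*-a\|^2$. Thus (13) gives

$$U(\bar x)-f^*\le-\frac\zeta2+\sum_{i=1}^n\frac{(\bar x_i-a_i)^2-(x_i^*-a_i)^2+(y_i-1)^2}2.$$

For $i\notin J$, the $i$-th term equals $0$ if $a_i=0$ and $3/20$ otherwise. For $i\in J$, it is at most $3$. Since $\zeta\ge30$,

$$U(\bar x)-f^*\le-\frac\zeta2+\frac3{10}(\zeta+1)+\frac\zeta{10}\le-\frac{9\zeta}{100}\le-\frac{6\eta n}{100}<-\varepsilon.$$

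So $X$ is not α-fathomed, and Lemma 3.1 completes the proof. $\square$

**Remark.** The example also shows what is gained by the sparse choice of $\alpha$. Suppose that all the $\alpha_i$ are equal, so that convexity requires $\alpha_i\ge\eta/2$, and that cuts are made at midpoints. Let $\varepsilon=\eta n/20$.

If a box contains $x^*$ and $j$ variables with $a_i=0$ are still uncut, then $U(x^*)\le f^*-\eta j/2$. The box cannot be discarded while $j>n/10$. The first cut of such a variable leaves $x^*$ in both children, and any other cut leaves it in at least one. Hence there are at least $2^{0.9n-2m}$ leaves. For $\eta=45/n$ this is at least $2^{0.9n-90}$, whereas the bound of Theorem 2.1 is independent of $n$.

## 4 Stronger relaxations

One might hope to avoid exponential growth by using better relaxations. In this section we show that relaxations of fixed degree cannot change the order of the worst-case exponent.

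Fix an integer $D\ge2$. A polynomial has a *certificate of degree $D$* on a polytope $X$ if it is a finite sum of terms

$$\pi^2\,\ell_1\cdots\ell_j,\qquad j\ge0,\quad2\deg\pi+j\le D, \tag{14}$$

where $\pi$ is a polynomial and the $\ell_i$ are affine functions that are nonnegative on $X$. A region is *$D$-fathomed* if it is empty or $f-f^*+\varepsilon$ has such a certificate on it.

A convex quadratic that is nonnegative on $X$ has a certificate of degree $2$. Indeed, its Taylor expansion at a minimizer on $X$ consists of a nonnegative affine function and a sum of squares. So degree $2$ covers α-underestimators. It also covers termwise interval and McCormick bounds for sums of products of two affine functions, as well as the dual certificates of the semidefinite relaxation with all pairwise products of linear constraints. The dual certificates of Lasserre's relaxation [14] of order $j$ have degree $2j$.

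Certificates are preserved by affine substitution: if an affine map sends a polytope $Y$ into $X$, composing it with a certificate on $X$ gives a certificate on $Y$.

A *pseudo-expectation* on a cube is a linear functional $\mathcal E$ on the polynomials of degree at most $D$ such that $\mathcal E1=1$ and $\mathcal E$ is nonnegative on all the terms (14) for that cube. We will obtain one from the following theorem of Grigoriev [12] and Laurent [15].

*For every odd $\nu\ge3$ there is a linear functional $\mathcal E_0$, defined on the functions $\{0,1\}^\nu\to\mathbb R$ of degree at most $\nu-1$, such that*

$$\mathcal E_01=1,\qquad\mathcal E_0\Big(\sum_i\xi_i-\frac\nu2\Big)^2=0,\qquad\mathcal E_0\pi^2\ge0\ \text{ if }\deg\pi\le\frac{\nu-1}2. \tag{15}$$

The next lemma combines (15) with the objective function of Matsui's NP-hardness reduction [16]. It gives a problem of fixed size, with at most one negative eigenvalue, for which degree $D$ is insufficient.

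**Lemma 4.1.** *For each $D\ge2$ there are an integer $p$, a quadratic $\varphi$ on $\mathbb R^p$, a vector $v$ with $\|v\|_1=1$, a number $\kappa\ge p$, and a pseudo-expectation $\mathcal E$ on $[-1,1]^p$ such that*

$$I-\kappa vv^T\preceq\nabla^2\varphi,\qquad\|\nabla^2\varphi\|\le\kappa,$$

$$\min_{[-1,1]^p}\varphi=0,\qquad\max_{[-1,1]^p}\varphi\le\kappa,\qquad\mathcal E\varphi\le-1.$$

*Proof.* Let $\nu=4D+1$. We work first on $[0,1]^p$. The coordinates of a point $u$ are $\xi_1,\dots,\xi_\nu$ and, for each pair $i<j$, four variables $y_{ij}^{00},y_{ij}^{01},y_{ij}^{10},y_{ij}^{11}$. Let $Q\subseteq[0,1]^p$ be defined by

$$y_{ij}^{11}+y_{ij}^{10}=\xi_i,\qquad y_{ij}^{11}+y_{ij}^{01}=\xi_j,\qquad\sum_{a,b\in\{0,1\}}y_{ij}^{ab}=1,\qquad\sum_i\xi_i=\frac\nu2. \tag{16}$$

This polytope contains the point with all $\xi_i=1/2$ and all $y_{ij}^{ab}=1/4$. For $M>0$, define the concave quadratic

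$$\begin{aligned}\psi(u)&=\sum_iM^{2i}\xi_i+2\sum_{i<j}M^{i+j}y_{ij}^{11}-\Big(\sum_iM^i\xi_i\Big)^2\\&=\sum_iM^{2i}(\xi_i-\xi_i^2)+2\sum_{i<j}M^{i+j}(y_{ij}^{11}-\xi_i\xi_j).\end{aligned}$$

Fix a vertex $u$ of $Q$. Since $\nu$ is odd, some $\xi_i$ is fractional. Let $i_0$ be the largest such index. If $j>i_0$, then $\xi_j\in\{0,1\}$, and (16) forces $y_{ij}^{11}=\xi_i\xi_j$ for all $i<j$. So $\psi(u)$ is a polynomial in $M$ with leading term $(\xi_{i_0}-\xi_{i_0}^2)M^{2i_0}$, whose coefficient is positive.

There are finitely many vertices, so we may fix $M$ such that $\psi$ is positive at all of them. By concavity, $\psi>0$ on $Q$.

Let $R(u)$ be the sum of the squared residuals of (16). It is positive on the compact set $\{u\in[0,1]^p\mid\psi(u)\le0\}$. Hence, for $\Lambda>0$ large enough,

$$\delta:=\min_{[0,1]^p}(\psi+\Lambda R)>0.$$

For $\xi\in\{0,1\}^\nu$, define $u(\xi)$ by letting $y_{ij}^{ab}$ be the indicator of $(\xi_i,\xi_j)=(a,b)$. The coordinates of $u(\xi)$ take values in $\{0,1\}$ and have degree at most $2$ in $\xi$. For a polynomial $H$ of degree at most $D$, put $\mathcal EH=\mathcal E_0[H(u(\xi))]$.

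Every affine function that is nonnegative on $[0,1]^p$ is a nonnegative combination of $1$, the $u_i$ and the $1-u_i$. At the points $u(\xi)$, a product of these functions equals its own square. Thus each term (14) becomes a nonnegative combination of squares of functions of degree at most $2D=(\nu-1)/2$. By (15), $\mathcal E$ is a pseudo-expectation.

We have $\psi(u(\xi))=0$ and $R(u(\xi))=(\sum_i\xi_i-\nu/2)^2$, so $\mathcal E(\psi+\Lambda R)=0$. Also $\mathcal Eu_i^2\le1$, because $1-u_i^2=(1-u_i)(1+u_i)$. Therefore

$$\varphi_0=\psi+\Lambda R+\frac\delta{2p}\|u\|^2$$

satisfies $\min\varphi_0\ge\delta$ and $\mathcal E\varphi_0\le\delta/2$. Its Hessian is bounded below by $(\delta/p)I$ minus a positive semidefinite matrix of rank one.

Map $[0,1]^p$ affinely onto $[-1,1]^p$, subtract the minimum value, and multiply by a sufficiently large constant. The resulting function $\varphi$ has all the stated properties once $\kappa$ is large enough. $\square$

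Independent copies of $\varphi$ would multiply the number of negative eigenvalues. In the proof of the next theorem we couple the copies so that at most one remains, and we add variables that make it small.

**Theorem 4.1.** *For each $D\ge2$ there are constants $c_D,C_D>0$ with the following property. For all $n$, $1\le r\le n$ and $0<\eta\le1$, there is a quadratic $f$ on $[-1,1]^n$ that satisfies Assumption A1 and $\|A\|\le C_D$, such that, if $\varepsilon\le c_D\eta n$, every $s$-tree whose leaves are $D$-fathomed has at least*

$$2^{\lfloor c_D(r+\eta n)/s\rfloor}-1$$

*proper cuts.*

*Proof.* Take the objects of Lemma 4.1, and put $c_D=1/(384\kappa^2)$ and $C_D=3\kappa$. If $c_D(r+\eta n)<1$, the statement holds trivially with $f=\frac12\|x\|^2$. So assume that $\max\{r,\eta n\}\ge192\kappa^2$.

**Case 1 ($\eta n\ge r$).** Let $m=\lfloor\eta n/(8\kappa)\rfloor$ and $n'=n-pm$. Then $m\ge\eta n/(16\kappa)$ and $n'\ge n/2$. Divide the variables into $N=m+n'$ blocks,

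$$x=(u^1,\dots,u^m,w_1,\dots,w_{n'}),\qquad u^i\in\mathbb R^p,\quad w_j\in\mathbb R.$$

Put $t_i=v^Tu^i$ for $i\le m$ and $t_{m+j}=w_j$. Let $\bar t$ be the mean of $t_1,\dots,t_N$. On $\Omega$ we have $|t_i|\le1$ for all $i$. Define

$$f(x)=\sum_{i=1}^m\varphi(u^i)+\kappa\sum_{i=1}^N(t_i-\bar t)^2. \tag{17}$$

Then $f\ge0$ on $\Omega$. Equality holds when every $u^i$ equals a minimizer $u^*$ of $\varphi$ and every $w_j$ equals $v^Tu^*$. So $f^*=0$.

We first check the spectrum. By Lemma 4.1 and $t_i^2\le2(t_i-\bar t)^2+2\bar t^{\,2}$, every $x\in\mathbb R^n$ satisfies

$$\begin{aligned}x^TAx&\ge\sum_{i\le m}\|u^i\|^2-\kappa\sum_{i\le m}t_i^2+2\kappa\sum_{i\le N}(t_i-\bar t)^2\\&\ge\sum_{i\le m}\|u^i\|^2+\sum_{j\le n'}(w_j-\bar t)^2-2\kappa m\,\bar t^{\,2}.\end{aligned} \tag{18}$$

On the hyperplane $\bar t=0$, this gives $x^TAx\ge\|x\|^2$. So at most one eigenvalue is smaller than $1$.

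Next, $(w_j-\bar t)^2+\eta w_j^2\ge\eta\bar t^{\,2}/(1+\eta)\ge\eta\bar t^{\,2}/2$. By (18),

$$x^TAx+\eta\|x\|^2\ge(\eta n/4-2\kappa m)\,\bar t^{\,2}\ge0.$$

Thus Assumption A1 holds. Finally, $x^TAx\le\kappa\|x\|^2+2\kappa\sum_it_i^2\le3\kappa\|x\|^2$, so $\|A\|\le C_D$.

Let $K=\lfloor m/(12\kappa)\rfloor$ and consider a slice of order $K$. Call a block *fixed* if it contains a fixed variable, and set its remaining variables to zero. There are at most $K$ fixed blocks.

Given $u\in[-1,1]^p$, put $t=v^Tu$. Set $u^i=u$ and $w_j=t$ in all the blocks that are not fixed. This defines an affine map $u\mapsto x(u)$ from $[-1,1]^p$ into the slice. Along this map,

$$\sum_{i=1}^N(t_i-\bar t)^2=\sum_{i\text{ fixed}}(t_i-t)^2-N(\bar t-t)^2.$$

We have $\mathcal E(\bar t-t)^2\ge0$. We also have $\mathcal E(t_i-t)^2\le4$, because $4-(t_i-t)^2$ is a product of two affine functions that are nonnegative on $[-1,1]^p$. Hence

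$$\mathcal E[f(x(u))]\le-(m-K)+\kappa K+4\kappa K\le-m+6\kappa K\le-m/2. \tag{19}$$

Since $\varepsilon\le c_D\eta n<m/2$, it follows that $\mathcal E[f(x(u))+\varepsilon]<0$.

If a region containing the slice were $D$-fathomed, substitution would give a certificate for $f(x(u))+\varepsilon$ on $[-1,1]^p$, which is a contradiction. So Lemma 3.1 applies. The result follows from

$$\frac m{12\kappa}\ge\frac{\eta n}{192\kappa^2}\ge c_D(r+\eta n).$$

**Case 2 ($r>\eta n$).** Let $m=\lfloor r/p\rfloor\ge r/(2\kappa)$ and $N=pm\le r$. On $[-1,1]^N$, define $F(u^1,\dots,u^m)=\sum_i\varphi(u^i)$, whose minimum is $0$.

The argument that led to (19), without the coupling term, shows that $F+\varepsilon'$ has no certificate of degree $D$ on a region containing a slice of order $K=\lfloor m/(12\kappa)\rfloor$, whenever $\varepsilon'<m/2$.

Divide $\{1,\dots,n\}$ into groups $J_1,\dots,J_N$, each with at least $\lfloor n/N\rfloor\ge n/(2N)$ elements. Let $z_j(x)$ be the mean of $x$ over $J_j$. Put $\omega=\eta n/(2\kappa N)$ and

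$$f(x)=\omega F(z(x))+\frac12\sum_{j=1}^N\sum_{i\in J_j}\big(x_i-z_j(x)\big)^2.$$

Again $f^*=0$. Let $W$ be the $N$-dimensional space of vectors that are constant on each group. The Hessian $A$ is the identity on $W^\perp$. For $x\in W$,

$$|x^TAx|\le\omega\kappa\|z(x)\|^2\le\eta\|x\|^2.$$

So Assumption A1 holds and $\|A\|\le1$.

Substitute $x_i=z_j$ for all $i\in J_j$. An $s$-tree for $f$ becomes an $s$-tree on $[-1,1]^N$. Each $D$-fathomed region becomes $D$-fathomed for $F$, with tolerance

$$\varepsilon'=\varepsilon/\omega\le2c_D\kappa pm<m/2.$$

In particular, every proper cut of the new tree comes from a proper cut of the original one. The result follows from Lemma 3.1, since $m/(12\kappa)\ge r/(24\kappa^2)\ge c_D(r+\eta n)$. $\square$

We can now put the upper and lower bounds together. For a quadratic on $[-1,1]^n$, consider the least number of leaves of an $s$-tree whose leaves are $D$-fathomed with tolerance $\theta\eta n$. Let $T(n,r,\eta,s)$ be the maximum of this number over all quadratics that satisfy Assumption A1.

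**Theorem 4.2.** *Fix $D\ge2$ and $0<\theta\le c_D$. With constants that depend only on $D$ and $\theta$,*

$$1+\log_2T(n,r,\eta,1)=\Theta(r+\eta n),\qquad1+\log_2T(n,1,\eta,s)=\Theta\Big(1+\frac{\eta n}s\Big).$$

*Algorithm 2.1 attains both orders.*

*Proof.* Each splitting in Algorithm 2.1 amounts to $2^q-1$ cuts by $s$-sparse hyperplanes. At termination, every nonempty leaf $X(C)$ satisfies $U_C\ge f^*-\varepsilon$. Here $U_C$ is a convex quadratic, and $f-U_C$ is a sum of products of two affine functions that are nonnegative on $X(C)$. So all the leaves are $2$-fathomed. By Theorems 2.1 and 4.1,

$$\Big\lfloor\frac{c_D(r+\eta n)}s\Big\rfloor\le\log_2T\le55r+704\,\eta n\min\Big\{1,\frac rs\Big\}+\frac r2\log_2\frac1\theta. \tag{20}$$

Taking $s=1$, and then $r=1$, gives the two statements. $\square$

## 5 Conclusions and future research

At a small fixed relative tolerance, the combination proposed in [7] can keep the worst-case number of boxes independent of the dimension exactly when $r+\eta n$ is bounded. Relaxations of higher fixed degree do not enlarge this range. Denser cuts do: for $r=1$, a bounded worst-case number of regions is achievable exactly when a cut may involve $\Omega(\eta n)$ variables.

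The results are asymptotic. The constants in Theorem 2.1 are large, $c_D$ is very small, and we have not tested Algorithm 2.1 numerically. The lower bounds concern methods that discard regions by bounding the objective function, as the method of [7] does. They do not cover tests based on optimality conditions.

Three questions remain open. The two sides of (20) do not match when both $r$ and $s$ are large. We have not determined the best dependence on $\theta$ when $\alpha$ may change from box to box. Finally, we do not know whether the problems of Theorem 4.1 can be chosen with a unique KKT point, as in Theorem 3.1.
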